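\documentclass[letterpaper, 10pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\usepackage{bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\sign}{sign}
\newcommand{\sig}[2]{\lceil #1\rfloor^{#2}}

\begin{document}

\title{\LARGE \bf Finite-Time Stabilization of Controllable Linear Systems: A Corrected Controller and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof that every controllable linear system can be globally stabilized in finite time by continuous state feedback. We start from a theorem of Garg and Panagou on a recursive controller with exponent $\alpha\in(\frac{n-1}{n},1)$ for systems in canonical form. We first show that the theorem is false as stated: for every order $n\geq 2$ and all gains, the control becomes unbounded from some initial states. We then delete the derivative terms of the controller and adjust its exponents. The corrected law gives finite-time convergence with bounded control over the whole range of $\alpha$, provided that each gain is large enough relative to the preceding ones. The gains do not depend on the initial state. The proof uses only uniform continuity and a geometric series.
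\end{abstract}

\section{Introduction}
Finite-time stability (FTS) asks that the trajectories of a stable system arrive at the equilibrium instead of merely approaching it \cite{bhat2000}. Controllable linear systems are known to admit continuous feedback with this property, and there are several proofs. In \cite{korobov}, Korobov schedules a linear feedback by a Lyapunov function that is defined implicitly through a matrix equation; see also \cite{praly,polyakov}. The authors in \cite{bhat2005} perturb a Hurwitz feedback and apply the theory of homogeneous systems, which gives an explicit law for exponents close enough to one. The papers \cite{hong,huang} build a Lyapunov function one integrator at a time, using inequalities for fractional powers. More recently, the authors in \cite{weng} derived such feedback from the regularity of the value function of an optimal control problem. The work closest to ours is that of Levant, who showed in \cite{levant2005} that a homogeneous system of negative degree is finite-time stable once it contracts a suitable set, and who gave in \cite{levant2017} a design method for homogeneous controllers that avoids Lyapunov functions.

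In \cite[Theorem 7]{garg}, Garg and Panagou proposed a recursive law for the controllable canonical form of order $n$. Their theorem, which is the main result of that paper, asserts finite-time convergence with bounded control for positive gains and $\frac{n-1}{n}<\alpha<1$. In this paper, we show that the boundedness assertion fails for every $n\geq2$, so that the statement cannot be proved as written. Its convergence assertion holds along trajectories on which the error equations remain valid, and we prove this in a few lines. We then prove both assertions for a corrected, continuous law, for the same systems, targets and range of $\alpha$, and from every initial state. The first gain is arbitrary and each later gain must exceed a threshold set by the earlier ones. The proof in \cite{garg} also takes the gains large, but with a threshold that depends on the initial state.

We claim no novelty for the existence of finite-time stabilizers or for the form of the corrected law. That law is the recursion of \cite{hong} with all inner powers equal to one, and it belongs to the nested type studied in \cite{levant2017,cruz}. Making inner loops much faster than outer ones is a classical device, and the passage from contraction to FTS follows \cite{levant2005}. Our contribution is the proof of the contraction, Lemma~\ref{lem:half}, which treats all $n$ loops by one estimate. The resulting argument needs no Lyapunov function, matrix equation or implicit function. It does not add integrators one at a time, never differentiates a virtual control, and quotes no theorem on homogeneous systems. We have not compared it line by line with the proofs in \cite{levant2017}.

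Section~\ref{sec:ov} fixes definitions and notation. Section~\ref{sec:orig} examines the controller of \cite{garg}. Section~\ref{sec:main} contains the corrected theorem, its proof and the multi-input case, and Section~\ref{sec:con} concludes.

\section{Overview of the Problem}\label{sec:ov}
We study the controllable canonical form
\begin{align}\label{sys}
\dot x_i=x_{i+1}\quad(1\leq i<n),\qquad \dot x_n=\sum_{j=1}^n a_jx_j+u,
\end{align}
with target $\bm x^*=[\,x_1^*\ \ 0\ \cdots\ 0\,]^T$. Under a continuous feedback, solutions exist locally but need not be unique. We call $\bm x^*$ \emph{globally finite-time stable} if:
\begin{enumerate}
\item every maximal solution is defined on $[0,\infty)$ and equals $\bm x^*$ from some finite time on;
\item for each neighborhood $U$ of $\bm x^*$, all solutions that start close enough to $\bm x^*$ remain in $U$.
\end{enumerate}
The definition in \cite{bhat2000} also assumes that solutions are unique in forward time. Corollary~\ref{cor} provides a feedback with this additional property.

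\subsection{Notations}
For $z\in\mathbb R$ and $p>0$ we write $\sig{z}{p}=\sign(z)|z|^p$. Both controllers below define reference values $x_i^d$ recursively, starting from $x_1^d=x_1^*$. In both, the errors and the input are
\begin{align}\label{eu}
e_i=x_i-x_i^d,\qquad u=x_{n+1}^d-\sum_{j=1}^n a_jx_j,
\end{align}
so that $\dot x_n=x_{n+1}^d$. We put $e_{n+1}=0$.

\section{The Controller of Garg and Panagou}\label{sec:orig}
The law of \cite[Eqs.~(24) and (26)]{garg} is \eqref{eu} with
\begin{align}\label{old}
x_{i+1}^d=-k_i\sig{e_i}{\alpha}+\dot x_i^d,\qquad 1\leq i\leq n.
\end{align}
Wherever these derivatives exist, the errors obey
\begin{align}\label{olderr}
\dot e_i=e_{i+1}-k_i\sig{e_i}{\alpha},\qquad 1\leq i\leq n.
\end{align}

\begin{theorem}\label{thm:old}
Let $n\geq2$, $0<\alpha<1$ and $k_1,\dots,k_n>0$, and apply \eqref{eu}, \eqref{old} to \eqref{sys}.
\begin{enumerate}
\item[(i)] Every trajectory that is defined on $[0,\infty)$ and whose errors solve \eqref{olderr} equals $\bm x^*$ from some finite time on.
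\item[(ii)] There is an initial state, with $\sum_i e_i(0)^2\leq n$, from which $u$ is unbounded on a bounded time interval.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Once $e_{i+1}$ vanishes identically, $|e_i|^{1-\alpha}$ decreases at the rate $k_i(1-\alpha)$ until it is zero, and then stays zero. Apply this for $i=n,\dots,1$. Eventually $x_1\equiv x_1^*$, and differentiation gives $x_2\equiv\dots\equiv x_n\equiv0$.

(ii) Where $e_1,\dots,e_{i-1}$ are nonzero, $x_i^d$ is a smooth function of $x_1,\dots,x_{i-1}$. Hence the errors are smooth coordinates on the region $e_1<0<e_2,\dots,e_n$, and there the closed loop is \eqref{olderr}. Start at $\bm e(0)=(-\mu,1,\dots,1)$. The equations for $e_2,\dots,e_n$ do not involve $e_1$, so these errors stay at least $\frac12$ on an interval $[0,t_1]$, where $t_1>0$ does not depend on $\mu$. Take $0<\mu<\min\{1,t_1/2\}$. While $e_1<0$,
\begin{align*}
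\dot e_1=x_2=e_2+k_1|e_1|^\alpha\geq\tfrac12,
\end{align*}
so $e_1$ rises to $0$ at a time $t_*<t_1$. As $t\uparrow t_*$, the derivative $\dot e_2$ stays bounded and
\begin{align*}
\dot x_2=\dot e_2-\alpha k_1|e_1|^{\alpha-1}x_2\longrightarrow-\infty.
\end{align*}
A bounded input on $[0,t_*)$ would keep both $\bm x$ and $\dot{\bm x}$ bounded in the linear system \eqref{sys}. Therefore $u$ is unbounded.
\end{proof}

The proof in \cite{garg} imposes $k_i>2^{-(1+\alpha)/2}V_0^{1-\alpha}$, where $V_0=\frac12\sum_ie_i(0)^2$. In (ii) this holds whenever all $k_i\geq n$, so it does not exclude the counterexample.

The boundedness argument in \cite{garg} differentiates $\sig{e_i}{\alpha}$ as though $e_{i+1}$ were zero. Taking that formal rule as the definition of $\dot x_i^d$ does not save the theorem. For $n=2$ it gives
\begin{align*}
\dot x_2=\alpha k_1^2\sig{e_1}{2\alpha-1}-k_2\sig{x_2+k_1\sig{e_1}{\alpha}}{\alpha},
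\end{align*}
and the closed loop has an unwanted equilibrium at $x_2=0$, $e_1=(\alpha k_1^{2-\alpha}/k_2)^{1/(1-\alpha)^2}$.

\section{Finite-Time Stabilization of LTI Systems}\label{sec:main}
\subsection{Controllable Canonical Form}
Let $\frac{n-1}{n}<\alpha<1$, and define
\begin{align*}
\delta=1-\alpha,\qquad r_i=1-(i-1)\delta,\qquad \alpha_i=\frac{r_{i+1}}{r_i}.
\end{align*}
The lower bound on $\alpha$ says exactly that $r_{n+1}>0$. Thus $\alpha_1=\alpha$ and $0<\alpha_i<1$ for $i\leq n$. We replace \eqref{old} by
\begin{align}\label{new}
x_{i+1}^d=-k_i\sig{e_i}{\alpha_i},\qquad 1\leq i\leq n.
\end{align}
The feedback \eqref{eu}, \eqref{new} is continuous on $\mathbb R^n$. To express the condition on the gains, put
\begin{align*}
b_1=1,\qquad b_{i+1}=\tfrac16k_ib_i^{\alpha_i},\qquad g_i=b_{i+1}/b_i.
\end{align*}

\begin{theorem}\label{thm:main}
Let $n\geq1$ and $\frac{n-1}{n}<\alpha<1$. There is $L\geq1$, depending only on $n$ and $\alpha$, with the following property. If $k_1,\dots,k_n>0$ satisfy
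\begin{align}\label{gains}
g_{i+1}\geq Lg_i,\qquad 1\leq i<n,
\end{align}
then \eqref{eu}, \eqref{new} makes $\bm x^*$ globally finite-time stable for \eqref{sys}, and $u$ is bounded along every solution. Moreover, $\bm x(t)=\bm x^*$ for
\begin{align*}
t\geq\frac{420\,\rho_0^{\delta}}{k_1(1-2^{-\delta})},\qquad \rho_0=\max_{i\leq n}\Big(\frac{|e_i(0)|}{4b_i}\Big)^{1/r_i}.
\end{align*}
\end{theorem}

The number $g_i$ equals $k_i$ times a positive factor determined by $k_1,\dots,k_{i-1}$. So \eqref{gains} leaves $k_1$ free and places a lower bound on each later gain in turn.

We prepare the proof with a change of scale and one lemma. Let $y_1=x_1-x_1^*$, and $y_i=x_i/b_i$ for $2\leq i\leq n$. Define functions of $\bm y\in\mathbb R^n$ by
\begin{align}\label{sw}
w_1=0,\qquad s_i=y_i-w_i,\qquad w_{i+1}=-6\sig{s_i}{\alpha_i},
\end{align}
and set $y_{n+1}=w_{n+1}$, so that $s_{n+1}=0$. Then $s_i=e_i/b_i$, and the closed loop reads
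\begin{align}\label{cl}
\dot y_i=g_iy_{i+1}=g_i\big(s_{i+1}-6\sig{s_i}{\alpha_i}\big),\quad 1\leq i\leq n.
\end{align}
Let $Q_c=\{\bm y: |s_i|\leq c\text{ for all }i\leq n\}$. On $Q_5$ we have $|w_i|\leq30$, and hence $|y_i|\leq35$, for all $i\leq n+1$.

Each $w_i$ is a continuous function of $y_1,\dots,y_{i-1}$ alone, and \eqref{sw} does not involve the gains. By uniform continuity there is $\eta\in(0,1]$ such that, for $i\leq n$ and $\bm y,\bm y'\in[-35,35]^n$,
\begin{align}\label{uc}
\max_{j<i}|y_j-y_j'|\leq\eta\ \Longrightarrow\ |w_i(\bm y)-w_i(\bm y')|<1.
\end{align}
We take $L=2450/\eta$ and write $\tau=70/g_1=420/k_1$. The idea of the lemma is that any period during which an error is large ends before its reference has had time to move far.

\begin{lemma}\label{lem:half}
Assume \eqref{gains}. Every maximal solution of \eqref{cl} that starts in $Q_4$ exists and stays in $Q_5$ for all $t\geq0$, and lies in $Q_2$ for $t\geq\tau$.
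\end{lemma}

\begin{proof}
Suppose that the solution lies in $Q_5$ on $[0,t]$ and that $s_i(t)>1$. Let $t_0\geq0$ be the least time such that $s_i\geq1$ on $[t_0,t]$. Then $t_0=0$ or $s_i(t_0)=1$. On $[t_0,t]$,
\begin{align*}
\dot y_i\leq g_i(5-6)=-g_i,
\end{align*}
and $|y_i|\leq35$, so $t-t_0\leq70/g_i\leq\tau$. Each $y_j$ with $j<i$ has speed at most $35g_j\leq35g_i/L$, so it changes by at most $2450/L=\eta$ on this interval. By \eqref{uc}, $w_i$ changes by less than $1$. Since $y_i$ decreases,
\begin{align*}
s_i(t)<s_i(t_0)+1.
\end{align*}
Thus $s_i(t)<5$. If $t>\tau$, then $t_0>0$ and so $s_i(t)<2$.

The same bounds hold for $-s_i$, because $s_i$ is odd and $-\bm y$ is also a solution. Hence there is no first time at which some $|s_i|$ equals $5$. The solution therefore stays in the compact set $Q_5$ and exists for all time. It lies in $Q_2$ for $t>\tau$, and by continuity at $t=\tau$.
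\end{proof}

Theorem~\ref{thm:main} now follows by applying the lemma at every scale.

\begin{proof}
Let $\bm y$ be a maximal solution of \eqref{cl}, let $\lambda>0$, and put
\begin{align*}
z_i(t)=\lambda^{-r_i}y_i(\lambda^\delta t),\qquad 1\leq i\leq n.
\end{align*}
Since $r_i\alpha_i=r_{i+1}$, the recursion \eqref{sw} shows that this substitution multiplies $s_i$ and $w_i$ by $\lambda^{-r_i}$. Since $r_i-\delta=r_{i+1}$, the function $\bm z$ again solves \eqref{cl}.

Let $\rho(\bm y)=\max_{i\leq n}(|s_i|/4)^{1/r_i}$, so that $\rho(\bm y(0))=\rho_0$. Note that $\rho\leq\frac12$ on $Q_2$, because $r_i\leq1$. If $\lambda\geq\rho_0$, then $\bm z(0)\in Q_4$. By Lemma~\ref{lem:half}, $\bm y$ exists for all time and
\begin{gather}
|y_i(t)|\leq35\lambda^{r_i}\qquad(t\geq0,\ i\leq n),\label{bound}\\
\rho\big(\bm y(\tau\lambda^\delta)\big)\leq\lambda/2.\label{halve}
\end{gather}
As $\rho$ is continuous and $\rho(\bm 0)=0$, \eqref{bound} proves Lyapunov stability. It also bounds $\bm x$, and hence the continuous feedback $u$.

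Now restart from \eqref{halve} with $\lambda/2$, then with $\lambda/4$, and so on. All these steps are completed by the time
\begin{align*}
T=\sum_{m\geq0}\tau(2^{-m}\lambda)^\delta=\frac{\tau\lambda^\delta}{1-2^{-\delta}}.
\end{align*}
For $t\geq T$, the bound \eqref{bound} applied after step $m$ gives $|y_i(t)|\leq35(2^{-m}\lambda)^{r_i}$ for every $m$. Hence $\bm y(t)=\bm 0$. Letting $\lambda\downarrow\rho_0$ gives the stated time.
\end{proof}

\begin{remark}
One may take $L=2450\cdot13^{n(n-1)}$ for every admissible $\alpha$. Indeed, $|\sig{a}{p}-\sig{b}{p}|\leq2|a-b|^p$ for $0<p\leq1$. Under the hypothesis of \eqref{uc}, induction on $j$ then shows that $s_j$ changes by at most $13^{j-1}\eta^{r_j}$ for $j<i$. So for $2\leq i\leq n$, $w_i$ changes by at most $12\cdot13^{i-2}\eta^{r_i}$. Since $r_i>1/n$, this is less than $1$ for $\eta=13^{-n(n-1)}$. We have made no attempt to obtain gains of practical size.
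\end{remark}

\subsection{Multi-Input Case and Uniqueness of Solutions}
We use the normal form of Brunovsk\'y \cite{brunovsky}: if $(\bm A,\bm B)$ is controllable, then an invertible linear change of state and a substitution $\bm u=\bm K\bm x+\bm G\bm v$ turn $\dot{\bm x}=\bm A\bm x+\bm B\bm u$ into decoupled chains of integrators, each driven by its own component of $\bm v$.

\begin{corollary}\label{cor}
Let $(\bm A,\bm B)$ be controllable and $\bm A\bm x^*+\bm B\bm u^*=\bm 0$. There is a continuous state feedback for $\dot{\bm x}=\bm A\bm x+\bm B\bm u$ under which $\bm x^*$ is globally finite-time stable, the input is bounded along every solution, and solutions are unique in forward time.
\end{corollary}

\begin{proof}
After a translation and the reduction above, it suffices to treat one chain. Theorem~\ref{thm:main} gives everything except uniqueness, for which we perturb the input $y_{n+1}$. Let $N=\max_{j\leq n}|y_j|^{1/r_j}$ and $\epsilon\geq0$, and define $\tilde w_1=0$,
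\begin{align*}
\tilde s_i=y_i-\tilde w_i,\qquad \tilde w_{i+1}=-6\tilde s_i\big(|\tilde s_i|+\epsilon N^{r_i}\big)^{\alpha_i-1},
\end{align*}
with $\tilde w_{i+1}=0$ when $\tilde s_i=0$. Since $|\tilde w_{i+1}|\leq6|\tilde s_i|^{\alpha_i}$, these functions are jointly continuous in $(\bm y,\epsilon)$. The function $\tilde w_{n+1}$ is odd in $\bm y$, scales like $w_{n+1}$, and equals $w_{n+1}$ at $\epsilon=0$. For $\epsilon>0$ it is locally Lipschitz on $\bm y\neq\bm 0$.

Fix $\epsilon>0$ so small that $|\tilde w_{n+1}-w_{n+1}|\leq5$ on the compact set $Q_5$. Apply the input $y_{n+1}=\tilde w_{n+1}$, keep the functions \eqref{sw} as they are, and let $s_{n+1}=y_{n+1}-w_{n+1}$. The proofs of Lemma~\ref{lem:half} and Theorem~\ref{thm:main} used four properties of $y_{n+1}$: continuity, oddness, scaling, and $|s_{n+1}|\leq5$ on $Q_5$. They therefore apply unchanged. A solution is now unique until it reaches the origin, and by \eqref{bound} it cannot leave the origin.
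\end{proof}

\subsection{Example}
The fourth-order example of \cite{garg} has $x_1^*=5$. For $\alpha=\frac45$, the corrected law is
\begin{align*}
e_2&=x_2+k_1\sig{x_1-5}{4/5},\\
e_3&=x_3+k_2\sig{e_2}{3/4},\\
e_4&=x_4+k_3\sig{e_3}{2/3},\\
u&=-k_4\sig{e_4}{1/2}-\textstyle\sum_{j=1}^4a_jx_j.
\end{align*}
For gains that satisfy \eqref{gains}, it brings every initial state to the target in finite time with bounded input.

\section{Conclusions and Future Work}\label{sec:con}
The controller of \cite[Theorem 7]{garg} is singular for $n\geq2$ because it differentiates a fractional power. We showed that a law without these derivatives achieves the intended conclusion for the same range of $\alpha$, provided that the gains satisfy \eqref{gains}. The proof rests on a single estimate of how long an error can stay large. Our gain thresholds are very conservative, and it would be useful to find how far they can be lowered by an equally short argument.

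\end{document}
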